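# The Limiting Behavior of Propensity-Weighted Estimators under Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit distributions of propensity-weighted estimators when data are collected by Gaussian Thompson sampling with no floor on its assignment probabilities. For a sub-optimal arm, the inverse propensity weighted estimator, its augmented version, and both adaptively weighted estimators of Hadad et al. (2021) are inconsistent. Their errors converge in distribution to explicit functionals of a random walk, and their confidence intervals do not shrink. For Gaussian rewards with unit variance and gap $\Delta$, the limiting error of the augmented estimator has variance $(e^{\Delta^2}-1)/2$. We then show that the floor can be dispensed with by changing the weights. The resulting intervals are asymptotically exact for every arm. For Gaussian rewards this holds uniformly over bounded mean vectors, including ties and near-ties.

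## 1 Introduction

Experiments run by bandit algorithms are often followed by a report of confidence intervals for the arm means. Sample means need not be asymptotically Gaussian in such experiments (Zhang et al. 2020). A standard remedy uses the propensity $e_t$, the known probability with which an arm was assigned in round $t$. Hadad et al. (2021), building on Luedtke and van der Laan (2016), average augmented inverse propensity weighted (AIPW) scores with variance-stabilizing weights. They obtain consistency and a central limit theorem (CLT) when $e_t\ge Ct^{-\alpha}$ for some $\alpha<1$.

Enforcing such a floor costs regret of order $T^{1-\alpha}$ over $T$ rounds, whereas Thompson sampling (TS) has logarithmic regret. To our knowledge, it has remained open whether the floor is needed, and what these estimators converge to without it.

In this paper we answer both questions. The starting point is an idea of Fan and Glynn (2022), who prove a CLT for regret by showing that the logarithms of the waiting times between plays of a sub-optimal arm follow a perturbed random walk. They track this walk on the scale $\sqrt{\log T}$. We track it to within $o(1)$ and view it backwards from time $T$. Inverse propensities grow geometrically along the walk, so the last few plays dominate the estimators, however long the experiment is.

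Our main findings are as follows.

- The usual estimators and their standard errors have non-degenerate limits (Theorems 3 and 4).
- With an inconsistent outcome model and a large gap, the limiting coverage of the AIPW interval is close to zero. That of the constant-allocation interval of Hadad et al. is at most about one half (Theorem 4).
- For Gaussian rewards and a small gap $\Delta$, the AIPW estimate of the gap has a limit law close to $\Delta\chi^2_4/4$ (Proposition 1). It is then wrong by more than half the gap with probability about $0.46$.
- The weights $\sqrt{e_t/t}$ restore consistency and the CLT without changing TS (Theorems 5 and 6).

Related CLTs for weighted estimators are given by Bibaut et al. (2021), Guo and Xu (2026), Li and Zhao (2026) and Saco (2026), under conditions on the propensities or scores. Halder et al. (2025) and Yan and Zhong (2026) obtain Gaussian limits by modifying TS, and Ying et al. (2023) do so with estimators that do not use propensities. For unmodified TS, Han (2026) finds the limit laws of sample means in each fixed environment. The resulting intervals use quantiles that depend on the set of optimal arms.

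The work closest to our Section 2 is the preprint arXiv:2612.47415. It obtains piecewise deterministic Markov limits for the normalized selection probabilities of Beta–Bernoulli TS, and suggests that other models have analogous limits. The tilted law in (2) below is the entrance law of a self-similar Markov process, due to Bertoin and Yor (2002).

Section 2 analyzes the propensities, Section 3 derives the limits of the usual estimators, and Section 4 treats the modified weights. All results are asymptotic, and we do not give convergence rates.

### 1.1 Model and Preliminaries

There are $K\ge2$ arms. The $j$-th play of arm $a$ yields $X_a(j)$. Rewards are independent, and those of arm $a$ are identically distributed with mean $\mu_a$, positive variance and finite third absolute moment. Let $\mu_*=\max_a\mu_a$. Several arms may be optimal.

Write $A(t)$ and $Y(t)$ for the arm and reward in round $t$, $\mathcal F_t$ for the history, and $N_a(t)$ for the number of plays of arm $a$. For a fixed $\sigma>0$, TS plays the arm maximizing
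$$\theta_a(t)=\hat\mu_a(N_a(t-1))+\frac{\sigma Z_a(t)}{\sqrt{1+N_a(t-1)}},\qquad \hat\mu_a(n)=\frac1{n+1}\sum_{j\le n}X_a(j),$$
where the $Z_a(t)$ are independent $N(0,1)$ variables. We call the model *well-specified* if $X_a(j)\sim N(\mu_a,\sigma^2)$.

Fix an arm $k$, with gap $\Delta=\mu_*-\mu_k$ and reward variance $v$. Put $N=N_k$ and $e_t=\mathbb P(A(t)=k\mid\mathcal F_{t-1})$. An *outcome model* is a predictable sequence $\hat m_t$ such that $b_t=\hat m_t-\mu_k$ converges almost surely to a constant $b$. For predictable weights $h_t$, define
$$\Gamma_t=\hat m_t+\frac{\mathbb I(A(t)=k)}{e_t}\,(Y(t)-\hat m_t),$$
$$\hat Q_T=\frac{\sum_{t\le T}h_t\Gamma_t}{\sum_{t\le T}h_t},\qquad \hat s_T=\frac{\big(\sum_{t\le T}h_t^2(\Gamma_t-\hat Q_T)^2\big)^{1/2}}{\sum_{t\le T}h_t}.$$
The confidence interval is $\hat Q_T\pm x\hat s_T$ for a normal quantile $x$.

Taking $h_t=1$ gives AIPW, and also taking $\hat m_t=0$ gives plain inverse propensity weighting. Taking $h_t=\sqrt{e_t}$ gives the constant-allocation estimator. We write $\bar\Phi=1-\Phi$, and $C$ denotes a finite constant that may change between appearances. In pathwise arguments it may be random.

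## 2 Analysis of Propensities

In Sections 2 and 3 we assume $\Delta>0$. Let $\mathcal T(j)$ be the time of the $j$-th play of arm $k$, with $\mathcal T(0)=0$, and let $\tau(j)=\mathcal T(j+1)-\mathcal T(j)$. Define
$$\kappa=\frac{\Delta^2}{2\sigma^2},\qquad \varepsilon_j=X_k(j)-\mu_k,\qquad \xi_j=\kappa-\frac{\Delta\varepsilon_j}{\sigma^2}.$$
Let $W_j$ and $\Xi_j$ be the partial sums of the $\varepsilon_j$ and the $\xi_j$. Our perturbed random walk is
$$L_j=\Xi_j+\zeta_j,\qquad \zeta_j=\frac{W_j^2}{2\sigma^2(j+1)}+\frac12\log(j+1)+\kappa+\frac{\Delta\mu_k}{\sigma^2}+\log\frac{\sqrt{2\pi}\Delta}{\sigma}.$$
Since $\varepsilon_j=o(j^{1/3})$, the law of the iterated logarithm (LIL) gives $\zeta_j-\zeta_{j-1}\to0$ and $L_j/j\to\kappa$ almost surely.

We use the following coupling. Let $E_0,E_1,\dots$ be independent unit exponentials, independent of the rewards. After its $j$-th play, arm $k$ is next played at the first $t$ for which
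$$\sum_{\mathcal T(j)<s\le t}-\log(1-e_s)\ge E_j .$$
In the other rounds, another arm is drawn with its conditional TS probability. By memorylessness, actions and rewards have the same law as under TS. Lemma 1 below shows that, almost surely,
$$e_t\sim e^{-L_{N(t-1)}},\qquad \tau(j)\sim E_je^{L_j},\qquad \log\mathcal T(n)\sim\kappa n.\tag{1}$$

To describe the limit, let $(\bar\varepsilon_i,\bar\xi_i)_{i\ge1}$ and $(\bar E_i)_{i\ge0}$ be a fresh copy of these variables. The index $i$ will count plays backwards. Set
$$S_i=\bar\xi_1+\dots+\bar\xi_i,\qquad I_i=\sum_{l\ge i}\bar E_le^{-S_l},\qquad I=I_0,\qquad \frac{d\mathbb P^*}{d\mathbb P}=\frac1{\kappa I}.\tag{2}$$
By Lemma 7, $\mathbb P^*$ is a probability measure.

Fix $r\ge1$ and put $D_n=\mathcal T(n)e^{-L_n}$. For real $t$ with $n=N(t)\ge r$, define
$$\mathbf X(t)=\Big((t-\mathcal T(n))e^{-L_n},\ D_n,\ \mathbf w_n\Big),\qquad \mathbf w_n=(\varepsilon_{n-i+1},E_{n-i})_{1\le i\le r}.$$
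Set $\mathbf X(t)=0$ for earlier $t$, and let $\mathbf X^*=(\bar E_0,I_1,(\bar\varepsilon_i,\bar E_i)_{1\le i\le r})$.

### 2.1 Strong Law of Large Numbers

We first average over logarithmic time. This identifies the limit law.

**Theorem 1.** *For bounded continuous $f$ and $g$, almost surely,*
$$\frac1{\log T}\int_1^Tf(\mathbf X(t))\frac{dt}t\to\mathbb E^*f(\mathbf X^*),\qquad \frac1{\log T}\sum_{t\le T}\frac{g(te_t)}t\to\mathbb E^*g(I).$$

*Proof of Theorem 1.* Extend $(\varepsilon_j,E_j)$ to a two-sided iid sequence. For $|\eta|<\kappa$, let
$$D_n^\eta=\sum_{i\ge1}E_{n-i}\exp(-\xi_n-\dots-\xi_{n-i+1}+\eta i).$$
This is finite, continuous in $\eta$, and stationary and ergodic in $n$.

Fix $\eta\in(0,\kappa)$. For all large $j$ and all $n>j$ we have $|\zeta_n-\zeta_j|\le\eta(n-j)$. The terms preceding any fixed index form a vanishing fraction of both $\mathcal T(n)$ and $D_n^{-\eta}$. So (1) gives
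$$(1-o(1))D_n^{-\eta}\le D_n\le(1+o(1))D_n^{\eta}.$$
Apply the ergodic theorem and let $\eta\downarrow0$. For every $\delta>0$, the indices with $|\log(D_n/D_n^0)|>\delta$ then have density zero.

We may assume $0\le f\le1$. Define the continuous function $\Psi(y,d,\mathbf w)=\int_0^yf(a,d,\mathbf w)\,da/(d+a)$. Then
$$\int_{\mathcal T(n)}^{\mathcal T(n+1)}f(\mathbf X(t))\frac{dt}t=\Psi\big(\tau(n)e^{-L_n},D_n,\mathbf w_n\big).$$
Keep only those $n$ for which $(E_n,D_n^0,\mathbf w_n)$ lies in a compact subset of $(0,\infty)^2\times\mathbb R^{2r}$, apply the ergodic theorem, and enlarge the set. The lower limit of the averages of these integrals is at least
$$\mathbb E\,\Psi(E_0,D_0^0,\mathbf w_0)=\mathbb E\int_0^\infty e^{-a}\frac{f(a,D_0^0,\mathbf w_0)}{D_0^0+a}\,da=\kappa\,\mathbb E^*f(\mathbf X^*).$$
Since $\log\mathcal T(n)\sim\kappa n$, this is the required lower bound. Replacing $f$ by $1-f$ gives the upper bound.

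The second claim follows from (1), because the first two coordinates of $\mathbf X(t)$ sum to $te^{-L_{N(t)}}$. ∎

**Lemma 1.** *Almost surely, every optimal arm has propensity at least $(\log t)^{-C}$ for large $t$. If $\Delta>0$, then (1) holds.*

*Proof of Lemma 1.* By the LIL, for all $a$ and $n$,
$$\sqrt{n+1}\,|\hat\mu_a(n)-\mu_a|\le C\sqrt{\log\log(n+3)}.$$
An optimal arm is played if its sample exceeds $\mu_*$ and no other sample does. This has conditional probability at least $\bar\Phi(C\sqrt{\log\log(t+3)})^K$, which proves the first claim. By Lemma 8(a), each optimal arm eventually has at least $t^{3/4}$ plays.

The posterior means are bounded. An arm with a bounded count would therefore have propensity bounded below, contradicting Lemma 8(a). So all counts diverge.

Eventually $|Z_a(t)|\le2\sqrt{\log t}$ for all $a$, so the samples of optimal arms converge to $\mu_*$. A late play of a sub-optimal arm $a$ then requires $2\sigma\sqrt{\log t/N_a(t-1)}\ge(\mu_*-\mu_a)/2$. Hence $N_a(t)=O(\log t)$.

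Let $\Theta=\max_{a\ne k}\theta_a(t)$. The preceding bounds show that, for large $t$,
$$\mathbb P(\Theta<\mu_*-t^{-1/4}\mid\mathcal F_{t-1})\le e^{-t^{1/5}},\qquad \mathbb P(\Theta\le\mu_*+t^{-1/4}\mid\mathcal F_{t-1})\to1.$$
Put $j=N(t-1)$, $\delta_t=t^{-1/4}\sqrt{j+1}/\sigma$ and
$$x=\frac{\sqrt{j+1}\,(\mu_*-\hat\mu_k(j))}\sigma=\frac{(j+1)\Delta+\mu_k-W_j}{\sigma\sqrt{j+1}}.$$
Since $\Theta$ and $\theta_k(t)$ are conditionally independent,
$$(1-o(1))\bar\Phi(x+\delta_t)\le e_t\le\bar\Phi(x-\delta_t)+e^{-t^{1/5}}.$$
Here $x\sim\Delta\sqrt j/\sigma=O(\sqrt{\log t})$ and $x\delta_t\to0$. Thus $e_t\sim e^{-x^2/2}/(\sqrt{2\pi}x)$, and expanding the square gives $e_t\sim e^{-L_j}$.

The coupling now gives
$$(1-o(1))(\tau(j)-1)\le E_je^{L_j}\le(1+o(1))\tau(j).$$
The rest of (1) follows because $\log(E_je^{L_j})\sim\kappa j$. ∎

### 2.2 Limit Theorem at a Fixed Time

For the rest of Section 2 and in Section 3, we assume that $\xi_1$ is *non-arithmetic*: it is not supported on the multiples of a single number. This holds whenever the rewards of arm $k$ have no atoms.

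**Theorem 2.** *As $T\to\infty$, $\mathbf X(T)$ converges in distribution to the law of $\mathbf X^*$ under $\mathbb P^*$. Moreover, if $c,\eta>0$ and $\phi\ge0$ satisfies $\mathbb E\phi(\varepsilon_1,E_0)<\infty$, then*
$$\lim_{r\to\infty}\limsup_{T\to\infty}\mathbb P\Big(T^{-c}\sum_{j<N(T)-r}\phi(\varepsilon_{j+1},E_j)e^{cL_j}>\eta\Big)=0.\tag{3}$$

*Proof of Theorem 2.* We restart the process when the walk first comes near $\log T$. Fix $\omega>0$, and let $z=\log T-\omega$ and $\nu=\inf\{j:L_j>z\}$.

The sequence $W_j/\sqrt j$ is tight and, by Kolmogorov's inequality, uniformly continuous in probability. So $\zeta_j$ meets the conditions of Lemma 8(b), and $L_\nu-z\Rightarrow R$ for some $R$. Since $\nu$ is a stopping time tending to infinity, (1) gives
$$\big(L_{\nu+i}-z,\ \tau(\nu+i)e^{-z},\ \varepsilon_{\nu+i+1},\ E_{\nu+i}\big)_{i\ge0}\Rightarrow\big(R+\Xi_i,\ E_ie^{R+\Xi_i},\ \varepsilon_{i+1},\ E_i\big)_{i\ge0},\tag{4}$$
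with $R$ independent of the other variables.

Lemma 2 below, with $\phi=E$ and $c=1$, shows that $\mathcal T(\nu)=O_P(e^z)$. By (4), the same holds for $\mathcal T(\nu+r)$. Therefore, for every $\eta>0$,
$$\lim_{\omega\to\infty}\limsup_{T\to\infty}\mathbb P(\mathcal T(\nu+r)>\eta T)=0.\tag{5}$$
If $\mathcal T(\nu)\le T$ and $T$ is large, then
$$L_{N(T)}\ge z+\inf_{i\ge0}(\Xi_{\nu+i}-\Xi_\nu-i\kappa/2).$$
The infimum is finite, with a law that does not depend on $T$. Hence $Te^{-L_{N(T)}}=O_P(1)$.

If $Te^{-L_{N(T)}}\le u$ and $T$ is large, the next play occurs in a round with $e_t\le2u/T$. The expected number of such plays in $(T,(1+\eta)T]$ is at most $2u(\eta+1/T)$. So
$$\lim_{\eta\downarrow0}\limsup_{T\to\infty}\mathbb P\big(N((1+\eta)T)\ne N(T)\big)=0.\tag{6}$$

Let $n'=N(T+\mathcal T(\nu))$. Define $\mathbf X^\omega(T)$ as $\mathbf X(T)$ was defined, with $n'$ in place of $n$ and $\mathcal T(n')-\mathcal T(\nu)$ in place of $\mathcal T(n)$. Set it to zero if $n'<\nu+r$.

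Both $n'-\nu$ and $\mathbf X^\omega(T)$ are functions of the left side of (4). These functions are almost surely continuous at the limit, since the partial sums of $E_ie^{R+\Xi_i}$ diverge and never equal $e^\omega$. So both converge in distribution for fixed $\omega$.

When $n'=N(T)\ge\nu+r$, each coordinate of $\mathbf X^\omega(T)-\mathbf X(T)$ is at most $\mathcal T(\nu)e^{-L_{N(T)}}$ in absolute value. By (5) and (6), for bounded Lipschitz $f$,
$$\lim_{\omega\to\infty}\limsup_{T\to\infty}\big|\mathbb Ef(\mathbf X(T))-\mathbb Ef(\mathbf X^\omega(T))\big|=0.$$
Thus $\mathbb Ef(\mathbf X(T))$ converges. Its limit equals the limit of its logarithmic averages, which is $\mathbb E^*f(\mathbf X^*)$ by Theorem 1.

Finally, $N(T)-\nu\le n'-\nu$, which is tight. When $N(T)-r\le\nu$, the normalized sum in (3) is at most $e^{-c\omega}$ times the sum in Lemma 2. Letting $r\to\infty$ and then $\omega\to\infty$ proves (3). ∎

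**Lemma 2.** *For $c$ and $\phi$ as in Theorem 2, as $z\to\infty$,*
$$\sum_{j\ge0}\phi(\varepsilon_{j+1},E_j)\,e^{c(L_j-z)}\,\mathbb I(L_j\le z)=O_P(1).$$

*Proof of Lemma 2.* Let $\rho=\inf\{j>J:\zeta_j-\zeta_{j-1}<-\kappa/2\}$. Then $\mathbb P(\rho<\infty)\to0$ as $J\to\infty$. The terms with $j<J$ vanish as $z\to\infty$.

Consider the indices $J\le j<\rho$ at which $L_j$ lies in a given unit interval. Restarting at the first of them, their expected number is at most $C_1=\sum_{i\ge0}\mathbb P(\Xi_i-i\kappa/2\le1)$. This is finite, since the third moment makes its terms $O(i^{-3/2})$.

The pair $(\varepsilon_{j+1},E_j)$ is independent of $(L_j,\mathbb I(j<\rho))$. So the sum over $J\le j<\rho$ has expectation at most $C_1\mathbb E\phi/(1-e^{-c})$. ∎

## 3 Analysis of Weighted Estimators

We consider weights that, up to a common factor, have the form
$$h_t=e_t^\gamma\,t^{-\beta}g_{t,T},\qquad \gamma,\beta\ge0,\qquad c=1-\gamma-\beta>0.\tag{7}$$
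Here $g_{t,T}\ge0$ is bounded by a constant, and almost surely $g_{t,T}\to1$ uniformly on $[\eta T,(1-\eta)T]$ for each $\eta>0$.

AIPW has $(\gamma,\beta)=(0,0)$, and constant allocation has $(1/2,0)$. Lemma 3 shows that the two-point allocation of Hadad et al. has $(1/2,\alpha/2)$.

### 3.1 Limit Theorem

With $w_i=e^{-(1-\gamma)S_i}I_i^{-\beta}$, define
$$H=\sum_{i\ge0}e^{\gamma S_i}\frac{I_i^{1-\beta}-I_{i+1}^{1-\beta}}{1-\beta},\qquad M=\sum_{i\ge1}w_i(\bar\varepsilon_i-b),\qquad V=\sum_{i\ge1}w_i^2(\bar\varepsilon_i-b)^2.$$
The terms decay exponentially, and $H,V>0$ almost surely.

**Theorem 3.** *For the weights (7),*
$$(\hat Q_T-\mu_k,\ \hat s_T)\Rightarrow\Big(b+\frac MH,\ \frac{\sqrt V}H\Big),$$
*where the right side is taken under $\mathbb P^*$.*

*Proof of Theorem 3.* Put $F_t=h_t\mathbb I(A(t)=k)(Y(t)-\hat m_t)/e_t$. We claim that
$$\Big(T^{-c}\sum h_t,\ T^{-c}\sum F_t,\ T^{-2c}\sum F_t^2\Big)\Rightarrow(I^{-c}H,\ I^{-c}M,\ I^{-2c}V).\tag{8}$$

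Let $n=N(T)$. By Theorem 2 and (1), jointly over finitely many $i$ and with the corresponding rewards,
$$Te^{-L_{n-i}}\Rightarrow Ie^{S_i},\qquad \mathcal T(n-i)/T\Rightarrow I_{i+1}/I.$$
On the interval $(\mathcal T(n-i),\mathcal T(n-i+1)\wedge T]$, the propensity is $(1+o(1))e^{-L_{n-i}}$. The contribution of this interval to $T^{-c}\sum h_t$ therefore converges to
$$(Ie^{S_i})^\gamma\int_{I_{i+1}/I}^{I_i/I}x^{-\beta}dx,$$
which is $I^{-c}$ times the $i$-th term of $H$. For $i\ge1$, the play ending the interval contributes $I^{-c}w_i(\bar\varepsilon_i-b)$ to the limit of $T^{-c}\sum F_t$.

It remains to discard the earlier intervals. Since $\mathcal T(j+1)\ge\tau(j)$, (1) gives, for all $j$,
$$\sum_{\mathcal T(j)<t\le\mathcal T(j+1)}h_t\le CE_j^{1-\beta}e^{cL_j},\qquad |F_{\mathcal T(j+1)}|\le C(1+|\varepsilon_{j+1}|)E_j^{-\beta}e^{cL_j}.$$
The coefficients $E_j^{1-\beta}$ and $(1+|\varepsilon_{j+1}|)E_j^{-\beta}$ are integrable, so (3) applies. It also controls the sum of squares, which is at most the square of the sum of absolute values. This proves (8).

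The weights are bounded and their sum diverges, so $\sum h_tb_t/\sum h_t\to b$. This gives the limit of $\hat Q_T$. Finally, $h_t(\Gamma_t-\hat Q_T)=F_t+h_t(\hat m_t-\hat Q_T)$, and
$$\sum h_t^2(\hat m_t-\hat Q_T)^2=O_P\Big(\sum h_t\Big)=o_P(T^{2c}).$$
This gives the joint limit with $\hat s_T$. ∎

**Lemma 3.** *For $\alpha\in[0,1)$, define the two-point weights by $h_t^2=e_t\lambda_t\prod_{s<t}(1-\lambda_s)$, where*
$$\lambda_t=\frac{e_t}{T-t+1}+(1-e_t)\lambda_t^0,\qquad \lambda_t^0=\frac{t^{-\alpha}}{t^{-\alpha}+\int_t^Tx^{-\alpha}dx}.$$
*They have the form (7) with $\gamma=1/2$ and $\beta=\alpha/2$.*

*Proof of Lemma 3.* We have
$$\frac1{T-t+1}\le\lambda_t\le\lambda_t^0\le\frac{(T/t)^\alpha}{T-t+1}.$$
The product is thus at most $(T-t+1)/T$, so $Th_t^2/e_t\le(T/t)^\alpha$.

Since $e_t\to0$, uniformly for $x=t/T\in[\eta,1-\eta]$,
$$T\lambda_t\to\frac{(1-\alpha)x^{-\alpha}}{1-x^{1-\alpha}},\qquad \sum_{s<t}\lambda_s\to-\log(1-x^{1-\alpha}),\qquad\max_{s<t}\lambda_s\to0.$$
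Hence $Th_t^2/e_t\to(1-\alpha)x^{-\alpha}$. ∎

### 3.2 Consistency and Coverage

By Theorem 3, the statistic $(\hat Q_T-\mu_k)/\hat s_T$ converges in distribution to $Z^*=(bH+M)/\sqrt V$.

**Theorem 4.** *For the weights (7):*

*(i) $\hat Q_T$ is inconsistent.*

*(ii) If $\beta=0$ and $\mathbb P(\varepsilon_1=0)=0$, then $Z^*$ is not standard normal.*

*(iii) Let $\beta=0$ and $b\ne0$, and fix $\sigma$, $b$ and the law of $\varepsilon_1$. Then, for every $x>0$,*
$$\limsup_{\Delta\to\infty}\mathbb P^*(|Z^*|\le x)\le\gamma.$$

*Proof of Theorem 4.* (i) The measures $\mathbb P$ and $\mathbb P^*$ are equivalent, so it suffices to show that $\mathbb P(bH+M\ne0)>0$. If $b\ne0$, this holds because $H$ is strictly increasing in $\bar E_0$ and $M$ does not involve $\bar E_0$. If $b=0$, condition on everything except $\bar\varepsilon_1$. Then $e^{c\bar\xi_1}M$ is an affine function of $\bar\varepsilon_1$ with positive slope, so it vanishes for at most one value.

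(ii) When $\beta=0$, we have $H=\sum_{i\ge0}\bar E_ie^{-cS_i}$ and $w_i=e^{-cS_i}$.

Suppose first that $b\ne0$. On an event of positive probability independent of $\bar E_0$, the variables $|M|$, $V$ and $I_1$ are bounded. There $|Z^*|\ge\bar E_0/C-C$, and the density in (2) is at least $1/(\kappa(\bar E_0+C))$. Hence $\mathbb P^*(|Z^*|>x)\ge e^{-Cx}$ for large $x$.

For $b=0$ we show that the left tail is too light. Since $w_{i-1}\ge w_i(1+c\bar\xi_i)$ and $\bar\varepsilon_i\ge-\sigma^2\bar\xi_i/\Delta$,
$$w_i\bar\varepsilon_i\ge-C_0(w_{i-1}-w_i),\qquad C_0=\sigma^2/(c\Delta).$$
Choose $y\ge1$ with $\mathbb P(|\varepsilon_1|<1/y)\le e^{-1}$, and let $n$ be the first index with $w_n\le y\sqrt V$. Apply Cauchy–Schwarz to the terms before $n$ and telescope those after $n$. This gives
$$Z^*\ge-\sqrt{n-1}-1-C_0y.$$
For $i<n$ we have $|\bar\varepsilon_i|\le\sqrt V/w_i<1/y$. When $|\bar\varepsilon_1|\le1$, the density in (2) is at most $C/(\bar E_0+\bar E_1)$, which is integrable. So for large $x$,
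$$\mathbb P^*(Z^*\le-x)\le C\exp\big(-(x-1-C_0y)^2\big)=o(\Phi(-x)).$$

(iii) Fix $0<\theta<\theta'<c=1-\gamma$. We have $S_i\ge i\kappa(1-2\bar W/\Delta)$, where $\bar W=\sup_i|\bar\varepsilon_1+\dots+\bar\varepsilon_i|/i$ is finite. So the event
$$\mathcal E=\{I_1+|M|+\sqrt V\le e^{-\theta'\kappa}\}$$
satisfies $\mathbb P(\mathcal E)\to1$. Therefore
$$\mathbb P^*(\mathcal E,\ \bar E_0\ge e^{-\theta\kappa})\ge\frac{\mathbb P(\mathcal E)}\kappa\int_{e^{-\theta\kappa}}^1\frac{e^{-a}\,da}{a+e^{-\theta\kappa}}\to\theta.$$
On this event $|Z^*|\ge|b|e^{(\theta'-\theta)\kappa}-1$, which diverges. Let $\theta\uparrow1-\gamma$. ∎

### 3.3 Gaussian Rewards

For AIPW in the well-specified model, the size of the limiting error has a closed form.

**Proposition 1.** *In the well-specified model with $h_t=1$, the limit law of $\hat Q_T-\mu_k$ has mean zero and variance*
$$\tfrac12(\sigma^2+b^2)\big(e^{\Delta^2/\sigma^2}-1\big).$$
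*If $b=0$, the limit law of $(\mu_*-\hat Q_T)/\Delta$ converges to that of $\chi_4^2/4$ as $\Delta\downarrow0$.*

*Proof of Proposition 1.* Here $H=I$. We first check integrability. All moments of $1/I$ are finite, since $I\ge(\bar E_0+\dots+\bar E_r)\min_{i\le r}e^{-S_i}$ for every $r$. For $\theta\in(0,1)$,
$$e^{-S_i}/I\le(e^{S_i}I_i)^{\theta-1}I^{-\theta}e^{-\theta S_i},$$
and $e^{S_i}I_i$ has the law of $I$. For small $\theta$, Hölder's inequality shows that any given $L^p$ norm of this quantity decays geometrically in $i$. So all moments of $M/I$ are finite.

Under $\mathbb P$, the pair $(I_1,M)$ has the law of $e^{-\xi}(I,M+\varepsilon-b)$, where $(\varepsilon,\xi)$ is an independent copy of $(\varepsilon_1,\xi_1)$. Integration by parts in $\bar E_0$ gives $p\,\mathbb E[M^qI^{-p-1}]=\mathbb E[M^q(I_1^{-p}-I^{-p})]$. Hence, for integers $p\ge1$ and $0\le q\le p$,
$$p\,\mathbb E^*[M^qI^{-p}]=\mathbb E^*\Big[\big(e^{(p-q)\xi}(M+\varepsilon-b)^q-M^q\big)I^{1-p}\Big].\tag{9}$$

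Let $G=1/(\kappa I)$. Since $\mathbb Ee^{p\xi}=e^{p(p+1)\kappa}$, taking $q=0$ gives
$$\mathbb E^*G^p=\prod_{j=1}^p\frac{e^{j(j+1)\kappa}-1}{j\kappa}.\tag{10}$$
Taking $p=q=1$ gives $\mathbb E^*[M/I]=-b$. Taking $p=q=2$ gives
$$\mathbb E^*[(M/I)^2]=b^2+\tfrac12(\sigma^2+b^2)(e^{2\kappa}-1),$$
which proves the first claim.

Now let $b=0$ and $\Delta\downarrow0$. The moments (10) tend to $(p+1)!$, so $G$ converges in law to a Gamma$(2,1)$ variable. Put $U=M/(\Delta I)$. Then $\mathbb E^*U=0$ and $\mathbb E^*U^2\to1/2$. Taking $(p,q)=(2,1)$ in (9) gives
$$\mathbb E^*[UG]=-e^{2\kappa}(e^{2\kappa}-1)/(2\kappa)\to-1.$$
Therefore $\mathbb E^*(1-U-G/2)^2\to0$, and $1-U\Rightarrow\chi_4^2/4$. ∎

## 4 Modified Weights

Theorem 1 shows that information about a sub-optimal arm arrives at a steady rate in logarithmic time. This suggests spreading the variance evenly over that scale. Throughout this section,
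$$h_t=\sqrt{e_t/t},\qquad \ell=\log T.$$
Arm $k$ may now be optimal, and $\xi_1$ may be arithmetic. The key quantity is the fraction of logarithmic time during which the propensity is very small:
$$\Lambda_T=\frac1\ell\sum_{t\le T}\frac1t\,\mathbb I(te_t\le\ell^{-1/2}).$$

### 4.1 Central Limit Theorem

**Theorem 5.** *Suppose that $b=0$, or that $k$ is not one of several optimal arms. Then $\hat Q_T$ is consistent and $(\hat Q_T-\mu_k)/\hat s_T\Rightarrow N(0,1)$. If $\Delta>0$, then*
$$N(T)\,\hat s_T^2\xrightarrow{\ P\ }\frac{v+b^2}{\kappa(\mathbb E^*\sqrt I)^2}.$$
*In the well-specified model, the denominator tends to $\pi/4$ as $\Delta\downarrow0$.*

*Proof of Theorem 5.* We apply Lemma 4 below. If $\Delta>0$, then $\Lambda_T\to0$ by Theorem 1, since $I>0$. Also $(1-e_t)b_t^2\to b^2$. If $\Delta=0$, then $te_t\to\infty$ by Lemma 1, so again $\Lambda_T\to0$. In that case $(1-e_t)b_t^2\to0$, because either $b=0$ or $e_t\to1$.

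For $\Delta>0$, (1) and Lemma 8(a) give $\ell^{-1}\sum_{t\le T}e_t\to1/\kappa$. This supplies the uniform integrability needed to take $g(u)=\sqrt u$ in Theorem 1. So $\ell^{-1}\sum h_t\to\mathbb E^*\sqrt I$, and Lemma 4 gives the limit of $N(T)\hat s_T^2$.

The denominator equals $(\mathbb E^*G^{-1/2})^2$. Since $\mathbb E^*G^{-1}=1$, the Gamma limit from (10) gives $\mathbb E^*G^{-1/2}\to\sqrt\pi/2$. ∎

Thus, for a small fixed gap and $b=0$ in the well-specified model, the interval is about 13% longer than the Wald interval for the sample mean. For a unique optimal arm the cost is larger, since $\hat s_T^2\sim v\ell/(4T)$.

Among the weights $\sqrt{e_tt^{-\alpha}}$ with $\alpha\ge0$, only $\alpha=1$ gives consistency in the setting of Section 3 with a bounded outcome model. Theorem 4 excludes $\alpha<1$. If $\alpha>1$, then $\sum h_t<\infty$, because $e_t=t^{-1+o(1)}$ by (1). Meanwhile $\sum h_t(\Gamma_t-\mu_k)$ is an $L^2$-bounded martingale with a non-degenerate limit.

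**Lemma 4.** *Allow the arm means to depend on $T$, with the law of $\varepsilon_1$ fixed. Suppose that $\max_{t\le T}|b_t|=O_P(1)$ and that, in probability, $\Lambda_T\to0$ and $\ell^{-1}\sum_{t\le T}(1-e_t)b_t^2/t\to v'$ for a constant $v'$. Then $\hat Q_T-\mu_k\to0$ in probability, and*
$$\frac{\hat Q_T-\mu_k}{\hat s_T}\Rightarrow N(0,1),\qquad \frac{\hat s_T^2(\sum h_t)^2}\ell\xrightarrow{\ P\ }v+v'.$$

*Proof of Lemma 4.* Choose $R=R_T\to\infty$ so slowly that $R\le\ell^{1/8}$ and $R^2\Lambda_T\to0$ in probability. Define the martingale differences
$$d_t=\ell^{-1/2}h_t(\Gamma_t-\mu_k)\,\mathbb I(|b_t|\le R).$$
With probability tending to one, every indicator equals one. The conditional variances are then $(v+(1-e_t)b_t^2)/(t\ell)$, whose sum tends to $v+v'$.

If $A(t)\ne k$, then $|d_t|\le R/\sqrt\ell\to0$. If $A(t)=k$ and the reward has noise $\varepsilon$, then $|d_t|\le(|\varepsilon|+R)/\sqrt{te_t\ell}$. So the conditional Lindeberg sum at level $\eta$ is at most
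$$CR^2\Lambda_T+C\,\mathbb E\big[(|\varepsilon|+R)^2;\ |\varepsilon|+R>\eta\ell^{1/4}\big]\xrightarrow{\ P\ }0.$$
By Lemma 8(c), $\sum d_t\Rightarrow N(0,v+v')$ and $\sum d_t^2\to v+v'$.

Next, $\sum h_t\ge\ell^{3/4}(1-\Lambda_T)$. Hence $\hat Q_T-\mu_k=O_P(\sqrt\ell/\sum h_t)=o_P(1)$. Since $h_t\le1$,
$$\ell^{-1}(\hat Q_T-\mu_k)^2\sum h_t^2=O_P\Big(1\Big/\sum h_t\Big)=o_P(1).$$
So centering the scores at $\hat Q_T$ rather than $\mu_k$ does not change the limit of the sum of squares. ∎

### 4.2 Extension to Arbitrarily Small Gaps

A CLT in each fixed environment says little about gaps that are small relative to the horizon. We now show that the same interval remains valid for all of them.

**Theorem 6.** *In the well-specified model, take $\hat m_t=\hat\mu_k(N(t-1))$. For every $B<\infty$,*
$$\sup_{\mu\in[-B,B]^K}\ \sup_x\ \Big|\mathbb P_\mu\Big(\frac{\hat Q_T-\mu_k}{\hat s_T}\le x\Big)-\Phi(x)\Big|\to0.$$

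*Proof of Theorem 6.* It suffices to verify the hypotheses of Lemma 4 along an arbitrary sequence of mean vectors in $[-B,B]^K$. The supremum of all absolute posterior means is $O_P(1)$. While these means are at most $R$ and arm $k$ has at most $n$ plays,
$$e_t\ge2^{1-K}\bar\Phi(2R\sqrt{n+1}/\sigma).$$
Hence $N(\ell)\to\infty$ and $\sup_{t>\ell}|b_t|\to0$ in probability. The conditions on $b_t$ therefore hold with $v'=0$. Lemma 5 shows that $\Lambda_T\to0$. ∎

The next two lemmas concern such a sequence of mean vectors, and "likely" means with probability tending to one. Fix an optimal arm $*$ and write
$$n_a=1+N_a(t-1),\qquad x_t=\frac{\sqrt{n_k}\,(\mu_*-\hat m_t)}\sigma,\qquad \pi_t=\bar\Phi(x_t).$$
By the LIL, there is a deterministic $C$ for which it is likely that
$$\sqrt{n+1}\,|\hat\mu_a(n)-\mu_a|\le C\sqrt{\log\ell}\qquad\text{for all }a\text{ and }n\le T.\tag{11}$$
When bounding expected numbers of rounds, we count only rounds in which (11) holds at the current counts. In those rounds,
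$$e_t\ge\ell^{-C}\pi_t,\qquad \mathbb P(\theta_*(t)>\mu_*\mid\mathcal F_{t-1})\ge\ell^{-C}.\tag{12}$$

**Lemma 5.** *$\Lambda_T\to0$ in probability.*

*Proof of Lemma 5.* By passing to subsequences, we may assume that either $\Delta\le T^{-\eta_0}$ for some $\eta_0>0$, or $\Delta=T^{-o(1)}$. In the first case, (12) and Lemma 6 give $te_t\ge\min(t,\Delta^{-2})T^{-o_P(1)}$ uniformly in $t$, which suffices.

In the second case, fix a small $\eta>0$ and put $t_0=\lceil T^\eta\rceil$ and $y=\Delta/\ell^2$. Call arm $a$ *saturated* if $n_a\ge\ell^2/y^2$. Only $T^{o(1)}$ plays can go to unsaturated arms. Under (11), all saturated arms satisfy $|\theta_a(t)-\mu_a|\le y$, except with conditional probability at most $T^{-3}$.

We first compare $e_t$ with $\pi_t$. While no saturated arm has gap at most $y$, (12) shows that an unsaturated arm is played with conditional probability at least $\ell^{-C}-T^{-3}$. The expected number of such rounds is $T^{o(1)}$. It is thus likely that by time $t_0$ some saturated arm has gap at most $y$. That arm is not $k$.

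Call a round *exceptional* if
$$\mathbb P\Big(\max_{a\ne k}\theta_a(t)>\mu_*+y\ \Big|\ \mathcal F_{t-1}\Big)>\frac12 .$$
An unsaturated arm is then played with conditional probability at least $1/3$. So the expected number of exceptional rounds is $T^{o(1)}$, and those after $t_0$ contribute $o_P(1)$ to $\Lambda_T$.

By Lemma 6, it is likely that $\Delta^2n_k\le C\ell$ and $\pi_t\ge T^{-2}$ throughout. Then $|x_t|\le C\sqrt\ell$. Moving the threshold $\mu_*$ by at most $2y$ changes $x_t$ by $O(\ell^{-3/2})$, and hence changes $\pi_t$ by a factor $1+o(1)$. It is therefore likely that, for all $t_0\le t\le T$,
$$e_t\le2\pi_t,\qquad\text{and}\qquad e_t\ge\pi_t/3\ \text{ unless round $t$ is exceptional}.\tag{13}$$

We next bound the growth of $1/\pi_t$, which changes only when arm $k$ is played. If $A(t)=k$ and $u=\mu_*-Y(t)$, then
$$(x_{t+1})_+\le(x_t)_++\frac{|u|}{\sigma\sqrt{n_k+1}}.$$
Also, $1/\bar\Phi(x)$ is within constant factors of $(1+x_+)e^{x_+^2/2}$. If $|\mu_*-\hat m_t|\le R$, it follows that
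$$\frac{\pi_t}{\pi_{t+1}}\le C(1+|u|)\exp\Big(\frac{R|u|}{\sigma^2}+\frac{u^2}{4\sigma^2}\Big).$$
Since $u\sim N(\Delta,\sigma^2)$, this has conditional mean at most a constant $C_R$.

Let $\rho$ be the first $t\ge t_0$ with $e_t>2\pi_t$ or $|\mu_*-\hat m_t|>R$. Before $\rho$, the positive part of each increment of $1/\pi_t$ has conditional mean at most $e_tC_R/\pi_t\le2C_R$. Thus
$$\mathbb E\big[(1/\pi_t-1/\pi_{t_0})_+;\ t<\rho\big]\le2C_Rt.$$
By Markov's inequality, uniformly for $t\ge T^{2\eta}$,
$$\mathbb P\big(t<\rho,\ \ 1/\pi_{t_0}\le T^{2\eta},\ \ t\pi_t\le3\ell^{-1/2}\big)=O(\ell^{-1/2}).$$
The event $1/\pi_{t_0}\le T^{2\eta}$ is likely by Lemma 6. Averaging with weights $1/(t\ell)$ and using (13) gives $\Lambda_T\le2\eta+o_P(1)$ on $\{\rho>T\}$. Finally, $\limsup_T\mathbb P(\rho\le T)\to0$ as $R\to\infty$, and $\eta$ was arbitrary. ∎

**Lemma 6.** *Uniformly in $t\le T$, both $\kappa N(t)$ and $\log(1/\pi_t)$ are at most $\log\max(1,t\Delta^2)+o_P(\ell)$.*

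*Proof of Lemma 6.* Under (11), $x_t\le\sqrt{2\kappa n_k}+C\sqrt{\log\ell}$, so the second bound follows from the first. We may assume $\Delta>0$. By monotonicity and a finite grid in $\log t/\ell$, it suffices to treat one deterministic $t=t_T$.

Fix $\eta\in(0,1/4)$. We use the decomposition of Agrawal and Goyal (2017). Call a round *low* if every sample is at most $\mu_*-\eta\Delta$. After $n$ plays, the sample of arm $*$ exceeds this level with probability
$$q_n=\Phi\big(\eta\Delta\sqrt{n+1}/\sigma-y_n\big),\qquad y_n=\sqrt{n+1}\,(\mu_*-\hat\mu_*(n))/\sigma.$$
If it does so while no other sample does, arm $*$ is played. Given the reward sequences, the expected number of low rounds is therefore at most $\sum_n(1/q_n-1)$.

Group the indices into blocks $2^i\le(n+1)\Delta^2<2^{i+1}$, $i\in\mathbb Z$. On each block, the Gaussian maximal inequality gives $\mathbb P(\max y_n>B/\sigma+u)\le e^{-u^2/4}$. Outside an event of probability $Ce^{-R^2/4}$, we thus have on every block
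$$y_n\le B/\sigma+R+3\sqrt{\log(2+|i|)}.$$
Block $i$ has at most $2^{i+1}/\Delta^2$ indices. Each term $1/q_n-1$ is at most $C_R(2+|i|)^C$, and for large positive $i$ it is at most $2\bar\Phi(\eta2^{i/2}/(2\sigma))$. Summing over $i$ shows that there are $O_P(\Delta^{-2})$ low rounds.

Every other play of arm $k$ requires $\theta_k>\mu_*-\eta\Delta$. Let
$$n^*=\frac{\log\max(1,t\Delta^2)+\eta\ell}{(1-2\eta)^2\kappa}.$$
Once $n_k\ge n^*$, (11) gives $\hat\mu_k\le\mu_k+\eta\Delta$ for large $T$. Such a play then has conditional probability at most $1/(t\Delta^2)$ per round. Hence $N(t)\le n^*+O_P(\Delta^{-2})$. Letting $\eta\downarrow0$ completes the proof. ∎

## Appendix: Technical Lemmas

**Lemma 7.** *$\mathbb E[1/I]=\kappa$.*

*Proof of Lemma 7.* Integration by parts gives $\mathbb E[1/I]=\mathbb E\log(1+\bar E_0/I_1)$. The stationary sequence $D_n^0$ defined in the proof of Theorem 1 has the marginal law of $I_1$, and
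$$\log(1+E_n/D_n^0)=\xi_{n+1}+\log D_{n+1}^0-\log D_n^0.$$
The averages of the right side converge in probability to $\kappa$. The left side is nonnegative, so by the ergodic theorem its averages converge to its mean. ∎

**Lemma 8** (known results).

*(a) (Lévy; see Williams 1991, Theorem 12.15.) Let $B_t\in\mathcal F_t$ be events. Almost surely, if $\sum_t\mathbb P(B_t\mid\mathcal F_{t-1})=\infty$, then $\sum_{t\le T}\mathbb I(B_t)\sim\sum_{t\le T}\mathbb P(B_t\mid\mathcal F_{t-1})$.*

*(b) (Lai and Siegmund 1977; Woodroofe 1982, Theorem 4.1.) Let $\Xi_n$ be a random walk with non-arithmetic increments of finite positive mean, and let $\zeta_n$ be a function of its first $n$ increments. Suppose $\max_{j\le n}|\zeta_j|/n\to0$ in probability. Suppose also that $\zeta_n$ is uniformly continuous in probability: for each $\eta>0$ there is $\delta>0$ such that $\mathbb P(\max_{j\le\delta n}|\zeta_{n+j}-\zeta_n|\ge\eta)<\eta$ for all $n$. Then the overshoot of $\Xi_n+\zeta_n$ at its first passage above $z$ converges in distribution as $z\to\infty$.*

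*(c) (Hall and Heyde 1980, Corollary 3.1 and Theorem 2.23.) Let $d_t$ be a square-integrable martingale difference array. Suppose that, in probability, its conditional variances have sum tending to a constant $s^2$, and $\sum_t\mathbb E[d_t^2;|d_t|>\eta\mid\mathcal F_{t-1}]\to0$ for each $\eta>0$. Then $\sum d_t\Rightarrow N(0,s^2)$, and $\sum d_t^2\to s^2$ in probability.*
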